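# Reduced Rank Regression at the Gaussian Rate under Arbitrarily Dependent Noise without Moments

Claude

*Autonomous unpublished manuscript*

**Abstract** Under Gaussian noise, a rank-$r$ regression with $p$ predictors and $q$ responses can be fitted with squared prediction error of order $\sigma^2r(p+q)$, whatever the design. We show that a polynomial-time estimator attains the same rate, with no logarithmic loss, for every symmetric noise distribution on $\mathbb R^q$. No moment is required and the coordinates may be dependent in any way. The scale $\sigma$ is the largest median absolute value of a one-dimensional projection of the noise. The design is arbitrary, except that $p\cdot\mathrm{polylog}$ rows of high leverage are downweighted in the loss; order $p$ such rows are unavoidable. For random designs, symmetry is not needed either. The estimator recovers the rank, and a distributed version needs two rounds of communication on any number of machines.

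**Keywords** Reduced rank regression, Heavy-tailed noise, Dependent responses, Rank recovery, Distributed estimation

**MSC(2010)** 62H12, 62G35

## 1 Introduction

In multi-response regression, $q$ responses are explained by the same $p$ predictors. Stacking $n$ observations $(X_i,Y_i)$ as rows gives

$$Y=X\Theta+E, \tag{1.1}$$

where $\Theta\in\mathbb R^{p\times q}$ is unknown and the rows $\varepsilon_1,\dots,\varepsilon_n$ of $E$ are independent copies of a noise vector $\varepsilon\in\mathbb R^q$. Reduced rank regression assumes that $\Theta$ has a small rank $r$. If $\varepsilon$ is Gaussian with covariance at most $\sigma^2I$, truncating the singular value decomposition of the least squares fit gives the oracle rate

$$\|X(\widehat\Theta-\Theta)\|_F^2\le C\sigma^2r(p+q) \tag{1.2}$$

for every design $X$ (see Bunea et al., 2011). Fitting each response separately gives $\sigma^2pq$.

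Chen, Liu and Mao (2022) sought an efficient estimator that keeps this gain when the noise has no moments. They applied the quantile loss to each entry, and stated (1.2) up to a logarithm, together with rank recovery, for a sub-Gaussian design and a consistent initial estimator. Their noise condition concerns only the $q$ marginal distributions. However, marginal conditions alone do not allow any estimator to improve on $pq$ (Proposition 4.5), so some restriction on dependence is implicit in that result.

Dependence is typical of heavy-tailed data, where one shock often hits many responses. For example, let

$$\varepsilon=g+\zeta\mathbf 1,\qquad g\sim N(0,I_q),$$

where $\zeta$ is an independent shock that equals $0$ with probability $3/4$ and is a random sign otherwise. The covariance matrices of $\varepsilon$ and of its vector of signs both have an eigenvalue of order $q$. Hence least squares and entrywise median regression both have asymptotic squared error of order $pq$ in the single direction $\mathbf 1$. Yet three quarters of the observations carry only standard Gaussian noise.

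The goal of this paper is to attain (1.2) without restricting either the tails or the dependence. We measure the noise by any $\sigma>0$ such that

$$\Pr(|v^{\mathrm T}\varepsilon|\le\sigma)\ge1/2\quad\text{for every unit vector }v. \tag{1.3}$$

Every distribution has such a finite $\sigma$. In the example one may take $\sigma=1$. We prove that a polynomial-time estimator attains (1.2) with this $\sigma$ for every symmetric noise distribution and every design, after a few high-leverage rows are downweighted. For random designs satisfying a small-ball condition, it attains the rate $\sigma\{r(p+q)/n\}^{1/2}$ and recovers the rank for *every* noise distribution. To the best of our knowledge, no polynomial-time estimator was known to do this, even for a Gaussian design.

The estimator is a weighted least squares fit followed by singular value thresholding. Its analysis has two main steps. First, we show that a smooth Huber regression with symmetric noise has a sub-Gaussian error for any design whose leverages are at most $c/\log n$. Second, we use such scalar regressions to learn a quadratic form on $\mathbb R^q$, in $O(\log q)$ iterations. Weighting observations by this form turns (1.3) into a bound on the covariance of the weighted noise.

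### 1.1 Notations

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $d_j(A)$ for the $j$-th largest singular value, and $A^+$ for the pseudo-inverse. A density matrix is a positive semidefinite matrix of trace one. The letters $C,c$ denote positive absolute constants that may change between lines, and $C_\eta$ depends only on $\eta$. The failure probability is $\delta\in(0,1/2]$, and

$$\ell=\log\{(n+q)/\delta\},\qquad T=\lceil4\log(2q)\rceil\le5\ell .$$

## 2 Related Work

For light-tailed noise, Bunea et al. (2011) and Chen et al. (2013) obtained prediction bounds and rank consistency for arbitrary designs. Tan et al. (2023) used the Huber loss under a moment condition, while Chao et al. (2021) and Chen et al. (2022) used the entrywise quantile loss. She and Chen (2017) and Hu et al. (2026) considered light-tailed noise with a few outlying rows. The Frobenius error bound of the latter contains a term of order $q$ times the outlier fraction. Ding et al. (2026) exploited dependence between responses through optimal transport ranks and derived a Gaussian limit. Gao (2020) attained the optimal reduced rank rate under contamination by maximizing a regression depth, for which no polynomial-time algorithm is known.

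For location estimation without moments, Depersin and Lecué (2023) analyzed Stahel–Donoho estimators, which optimize over all directions. Novikov et al. (2023) gave efficient estimators for product-type and elliptical symmetric distributions. Cherapanamjeri et al. (2022) treated general distributions with weak moments of order between one and two, at a slower rate.

For scalar M-estimation with a fixed design, the asymptotic theory of Huber (1973) and Mammen (1989) needs the maximal leverage to decay like a power of $p$ or $n$. The bounds of d'Orsi et al. (2021) allow symmetric noise without moments but need a well-spread design, a property that appears hard to certify (Chen and d'Orsi, 2022). Lei et al. (2018) applied Poincaré inequalities to M-estimators with strongly convex losses and smooth errors. Our Lemma A.2 also differentiates the estimator with respect to the noise, but only through the signs.

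Several other ingredients have known sources. The Nikishin–Maurey factorization theorem (Maurey, 1974) shows that uniform tightness of projections gives a covariance bound on a suitable event. The Gaussian averaging that underlies it is also standard in robust mean estimation. Our weights resemble those of Tyler (1987) and Hettmansperger and Randles (2002), but the quadratic form is chosen differently. We learn it by matrix multiplicative weights (Arora and Kale, 2016), which Dong et al. (2019) used for outlier removal. Leverage-reducing weights are due to Cohen et al. (2015), and Gram-weighted averaging of local fits appears in Lin and Xi (2011).

## 3 Proposed Method

Throughout this section we take $\sigma=1$, after dividing $Y$ by $\sigma$.

### 3.1 Pooled Estimator

**Design weights.** Fix a small $h>0$. Lemma A.1 computes from $X$ weights $u_i\in[0,1]$, all but at most $4p/h$ of them equal to one, with the following property. Put

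$$x_i=u_iX_i,\quad y_i=u_iY_i,\quad e_i=u_i\varepsilon_i,\quad G(I)=\sum_{i\in I}x_ix_i^{\mathrm T},\quad G=G(\{1,\dots,n\}).$$

Then all leverages are at most $h$, that is, $x_ix_i^{\mathrm T}\preceq hG$. We write $D=\mathrm{diag}(u_i)$. If the leverages of $X$ are already at most $h$, then $D$ is the identity.

**Sample splitting.** Assign the rows independently to disjoint sets $I_t,J_t$, $0\le t\le T$. Use probability $1/4$ for each of $I_0,J_0$ and $1/(4T)$ for each other set. Remove from $J_1,\dots,J_T$ the rows with $u_i\ne1$. Redraw until

$$G(I_0),\,G(J_0)\succeq G/8,\qquad G(I_t)\succeq G/(8T),\qquad |J_t|\ge n/(16T)\quad(1\le t\le T). \tag{3.1}$$

**Pilot fits.** Let $\rho$ be the even function with $\rho(0)=0$ and $\rho''(t)=\exp\{-(|t|-2)_+\}$. Its derivative $\psi$ satisfies $\psi(t)=t$ on $[-2,2]$ and $|\psi|\le3$, and $\psi'$ is positive and 1-Lipschitz. For a $q\times q$ density matrix $U$ with orthonormal eigenvectors $v_1,\dots,v_q$, define

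$$\widetilde\Theta(U,I)=\sum_{j=1}^q\beta_jv_j^{\mathrm T},\qquad \beta_j=\arg\min_\beta\sum_{i\in I}\rho(v_j^{\mathrm T}y_i-x_i^{\mathrm T}\beta), \tag{3.2}$$

taking the minimizer of least norm.

**Observation weights.** Associate with $U$ the quantities

$$|y|_U^2=y^{\mathrm T}Uy+\|y\|^2/q,\qquad w_U(y)=(1+|y|_U^2)^{-1/2},\qquad S(U)=\mathbb E\{w_U(\varepsilon)^2\varepsilon\varepsilon^{\mathrm T}\}.$$

Condition (1.3) keeps $\mathbb Ew_U(\varepsilon)$ away from zero for every $U$. We therefore look for a $U$ that makes $\|S(U)\|$ small. Since $\mathrm{tr}\{US(U)\}\le1$, it is natural to move the mass of $U$ toward the directions in which $S(U)$ is large.

Start from $U_1=I_q/q$. For $t=1,\dots,T$, compute the residuals $\hat e_i=y_i-\widetilde\Theta(U_t,I_t)^{\mathrm T}x_i$ for $i\in J_t$, and set

$$\widehat S_t=\frac1{|J_t|}\sum_{i\in J_t}w_{U_t}(\hat e_i)^2\hat e_i\hat e_i^{\mathrm T},\quad F_t=\widehat S_t(8I+\widehat S_t)^{-1},\quad U_{t+1}=\frac{\exp(F_1+\dots+F_t)}{\mathrm{tr}\exp(F_1+\dots+F_t)}. \tag{3.3}$$

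Let $\bar U=T^{-1}\sum_{t=1}^TU_t$.

**Final fit.** With $\widetilde\Theta=\widetilde\Theta(\bar U,I_0)$ and $w_i=w_{\bar U}(y_i-\widetilde\Theta^{\mathrm T}x_i)$, define

$$\widehat\Theta=\Big(\sum_{i\in J_0}w_ix_ix_i^{\mathrm T}\Big)^+\sum_{i\in J_0}w_ix_iy_i^{\mathrm T}. \tag{3.4}$$

Given a threshold $\lambda$, the estimated rank and the low-rank estimator are

$$\hat r=\#\{j:d_j(G^{1/2}\widehat\Theta)>\lambda\},\qquad \widehat\Theta_{\rm LR}=\widehat\Theta VV^{\mathrm T}, \tag{3.5}$$

where $V$ contains the leading $\hat r$ right singular vectors of $G^{1/2}\widehat\Theta$.

### 3.2 Distributed Estimator

Suppose that $L=n/m$ machines hold $m$ rows each. Machine $k$ computes design weights and a split for its own rows, using $m$ and its local Gram matrix $G_k$ in (3.1). Now $G=\sum_kG_k$, and $I_0,J_0$ denote the unions of the local sets $I_{0,k},J_{0,k}$. The sets $I_t,J_t$ with $t\ge1$ are those of the first machine. The final pilot is replaced by

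$$\widetilde\Theta=G(I_0)^+\sum_{k=1}^LG(I_{0,k})\,\widetilde\Theta(\bar U,I_{0,k}). \tag{3.6}$$

The pooled estimator is the case $L=1$.

---

**Algorithm 1** Distributed Reweighted Low-Rank Estimator

**Input:** Local data, the leverage level $h$ and the threshold $\lambda$.

1. Each machine computes its design weights and its split.
2. The first machine runs (3.3) and broadcasts $\bar U$ with an eigenbasis.
3. Machine $k$ returns $G_k$, $G(I_{0,k})$ and $\widetilde\Theta(\bar U,I_{0,k})$.
4. The first machine broadcasts (3.6).
5. Machine $k$ returns its share of the two sums in (3.4).

**Output:** $\widehat\Theta$ from (3.4), and $\hat r,\widehat\Theta_{\rm LR}$ from (3.5).

---

There are two rounds, with $O((p+q)^2)$ numbers per machine. Unlike Chen et al. (2022), we transmit Gram matrices, which allows the local designs to be unrelated.

Apart from Lemma A.1 and linear algebra, the algorithm solves $(T+L)q$ smooth convex problems in $p$ variables. Inverse polynomial accuracy suffices. Indeed, the bounds that we need on the pilots have slack, and on the event used in Lemma A.2 the objective is strongly convex on a unit ball around its minimizer. The expected running time is therefore polynomial in the bit length of the input.

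## 4 Theoretical Properties

We first take $X$ to be deterministic and impose two conditions.

(C1) The noise vectors are i.i.d., $\varepsilon$ and $-\varepsilon$ have the same distribution, and (1.3) holds.

(C2) The leverage level is $h=c_0/\ell^5$ for a sufficiently small absolute constant $c_0$, and $m\ge8p/h$.

Condition (C1) restricts neither the tails nor the dependence, and does not require a density. Condition (C2) involves $q$ and the number of machines only through a logarithm. Nothing is assumed about $X$ or the size of $\Theta$, and no initial estimator is needed. We use the threshold

$$\lambda=C_0\,\sigma\{p+q+\log(1/\delta)\}^{1/2}$$

with a sufficiently large absolute constant $C_0$.

**Theorem 4.1.** *Assume (C1) and (C2). For every $X$ and every $\Theta$, at most $4p/h$ rows on each machine have $u_i\neq1$, and with probability at least $1-\delta$,*

$$\|DX(\widehat\Theta-\Theta)\|\le\lambda. \tag{4.1}$$

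Up to the constant and the weights $D$, this is the bound of least squares under $N(0,\sigma^2I)$ noise. The weights depend only on $X$, so the downweighted rows are known in advance.

**Theorem 4.2.** *Suppose that $\Theta$ has rank $r$ and (4.1) holds. Then $\hat r\le r$, with equality if $d_r(DX\Theta)>2\lambda$. Moreover, with no condition on the signal strength,*

$$\|DX(\widehat\Theta_{\rm LR}-\Theta)\|_F^2\le8C_0^2\,\sigma^2r\{p+q+\log(1/\delta)\}.$$

For a random design, symmetry can be removed by taking differences of disjoint pairs of observations on each machine. An intercept is then absorbed into the noise, and $\Theta$ is the slope matrix.

(C3) The $X_i$ are i.i.d. and independent of the noise. There are $\nu,\eta>0$ such that $\Pr\{|a^{\mathrm T}(X_1-X_2)|\ge\nu\}\ge\eta$ for every unit vector $a$.

This condition requires no moment of the covariates. By the Paley–Zygmund inequality, it holds for well-conditioned sub-Gaussian designs.

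**Theorem 4.3.** *Let the noise vectors be i.i.d. with any distribution on $\mathbb R^q$, and let $\sigma$ satisfy (1.3) for $\varepsilon_1-\varepsilon_2$. Assume (C3), and let $m\ge C_\eta p\ell^5$ be even. Apply Algorithm 1 to the differenced data, with $h$ as in (C2). Then with probability at least $1-2\delta$,*

$$\|\widehat\Theta_{\rm LR}-\Theta\|_F\le C_\eta\frac\sigma\nu\sqrt{\frac{r\{p+q+\log(1/\delta)\}}n},$$

*and $\hat r=r$ provided $d_r(\Theta)>C_\eta(\sigma/\nu)\sqrt{\{p+q+\log(1/\delta)\}/n}$.*

When the responses are known to be independent, their marginal scales can be much smaller than the scale in (1.3). Independent Cauchy coordinates are an example. In that case the pilot alone attains the oracle rate, again for every design.

**Theorem 4.4.** *Suppose that the entries of $E$ are independent and symmetric, not necessarily identically distributed, with $\Pr(|\varepsilon_{ij}|\le\sigma)\ge1/2$. Take $h\le c_0/\ell$. Let $\widehat\Theta$ be (3.6), computed in the standard basis from all rows of each machine. Then (4.1), and hence the conclusions of Theorem 4.2, hold with probability at least $1-\delta$.*

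The next result shows that the rate is optimal, that marginal scales cannot replace (1.3), and that some rows must be given up.

**Proposition 4.5.** *In (i) and (ii), let $X$ have rank $p$, and let $r\le\min(p,q)$.*

*(i) If $\varepsilon\sim N(0,\sigma^2I)$, every estimator has $\|X(\widehat\Theta-\Theta)\|_F^2\ge\sigma^2r(p+q)/8$ with probability at least $1/2$ for some $\Theta$ of rank at most $r$.*

*(ii) There is a noise distribution with standard normal marginals under which every estimator has $\|X(\widehat\Theta-\Theta)\|_F^2\ge pq/4$ with probability at least $1/2$ for some $\Theta$ of rank at most one.*

*(iii) For every $n\ge p$ and $K>0$, there are a design and a noise distribution satisfying (C1) with $\sigma=1$ such that every estimator, for some $\Theta$ of rank at most one, has prediction error at least $K/2$ on at least $p/4$ rows in expectation.*

## 5 Conclusion

The Gaussian rate of reduced rank regression is attainable in polynomial time when only the median absolute values of the one-dimensional projections of the noise are controlled. The results have some limits. An upper bound $\sigma$ is an input, and outliers chosen as a function of the covariates are not covered. The rate is optimal over the class defined by (1.3), but not for each distribution in it, as Theorem 4.4 shows. We have not optimized the constants or the power of $\ell$ in (C2).

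## Appendix A Proofs

We take $\sigma=1$ in the proofs of the upper bounds. We use four known inequalities.

**(F1)** (Tropp, 2015, Chapter 5.) Let $W_i$ be independent positive semidefinite $k\times k$ matrices with $\|W_i\|\le b$. If $\sum\mathbb EW_i\succeq\mu I$, then $\sum W_i\succeq\mu I/2$ except with probability $ke^{-\mu/(8b)}$. Also, $\mathbb E\|\sum W_i\|\le2\|\sum\mathbb EW_i\|+b\log k$.

**(F2)** (Boucheron et al., 2013, Theorem 5.3 and its proof.) Let $s$ be uniform on $\{-1,1\}^N$, and let $s^{(l)}$ be $s$ with coordinate $l$ flipped. If $\sum_l\{f(s)-f(s^{(l)})\}^2\le V$ for all $s$, then $\mathbb Ee^{f-\mathbb Ef}\le e^{V/4}$.

**(F3)** (Bandeira et al., 2023.) For fixed $d\times q$ matrices $A_i$ and independent standard normal $g_i$,

$$\mathbb E\Big\|\sum g_iA_i\Big\|\le C\{a+b\log^{3/2}(d+q)\},$$

where $a^2=\max(\|\sum A_iA_i^{\mathrm T}\|,\|\sum A_i^{\mathrm T}A_i\|)$ and $b^2=\|\sum\mathrm{vec}(A_i)\mathrm{vec}(A_i)^{\mathrm T}\|$.

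**(F4)** (Talagrand's inequality; Massart, 2000.) Let $Z_i$ be independent centered matrices with $\|Z_i\|\le b$ and $\sum\mathbb E(a^{\mathrm T}Z_iv)^2\le V$ for all unit $a,v$. With probability at least $1-e^{-t}$, $\|\sum Z_i\|\le2\mathbb E\|\sum Z_i\|+C(\sqrt{Vt}+bt)$.

We call a probability *negligible* if it is at most $CT(n+q)^Ce^{-c\ell/c_0}$. When $c_0$ is small enough, the negligible probabilities below sum to at most $\delta/2$.

### A.1 Design weights

The existence of such weights is due to Cohen et al. (2015). We include a proof that also bounds the running time.

**Lemma A.1.** *For every matrix $X$ with $p$ columns and every $h\in(0,1)$, there are $u_i\in[0,1]$, at most $4p/h$ of them different from one, such that $\mathrm{diag}(u_i)X$ has all leverages at most $h$. For rational $X$, they can be found in time polynomial in $1/h$ and the bit length of $X$.*

*Proof.* Initially all rows are active, with $u_i=2^{-t_i}$ and $t_i=0$. While some row of the weighted matrix has leverage above $h$, increase its $t_i$ by one. After each such step, consider the sets $N_s=\{i:t_i\ge s\}$, $s\ge1$. Let $k(N_s)$ be the drop in rank when $N_s$ is deleted from the active rows. If $k(N_s)>h|N_s|/4$ for some $s$, make the rows of $N_s$ inactive, with $u_i=0$, reset all $t_i$ to zero, and start a new phase.

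There are at most $p+1$ phases. If the active rows have rank $d$, at most $4(p-d)/h$ rows are inactive. A row with $t_i>0$ had leverage above $h/4$ just after its last halving, and halving other rows can only increase its leverage. Leverages sum to $d$, so there are at most $4d/h$ such rows. This gives the count.

It remains to bound the number $\tau=\sum t_i$ of steps in a phase. Let $X_0$ consist of $d$ linearly independent columns of the active submatrix, and let $\mu$ be its smallest nonzero squared $d\times d$ minor. Each step multiplies the determinant of the weighted Gram matrix of $X_0$ by at most $1-3h/4$.

A row basis chosen greedily in increasing order of $t_i$ contains exactly $k(N_s)$ rows of $N_s$. As long as no deletion is triggered, its $t_i$ therefore sum to $\sum_sk(N_s)\le h\tau/4$. The Cauchy–Binet formula gives

$$4^{-h\tau/4}\mu\le e^{-3h\tau/4}\det(X_0^{\mathrm T}X_0).$$

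Hence $\tau\le3h^{-1}\log\{\det(X_0^{\mathrm T}X_0)/\mu\}$. This is finite, and polynomially bounded for rational $X$. ∎

Under (C2), at least half of the rows on each machine have $u_i=1$. By (F1), a random split violates (3.1) with negligible probability. The split does not depend on the noise, and we condition on it from now on.

### A.2 The pilot fits

Call a random vector $\zeta$ *sub-Gaussian* if $\mathbb E\exp(a^{\mathrm T}\zeta)\le\exp(576\|a\|^2)$ for all $a$.

**Lemma A.2.** *Let $x_1,\dots,x_N\in\mathbb R^d$ satisfy $\sum x_ix_i^{\mathrm T}=I$ and $\|x_i\|^2\le h'\le1/96$. Let $e_1,\dots,e_N$ be independent symmetric real variables with $\Pr(|e_i|\le1)\ge1/2$. Then the minimizer $\hat b$ of $\sum\rho(e_i-x_i^{\mathrm T}b)$ equals a sub-Gaussian vector outside an event of probability $3Ne^{-c/h'}$.*

*Proof.* Write $e_i=s_i|e_i|$, where the $s_i$ are independent uniform signs, independent of the magnitudes. Let $\mathcal I=\{i:|e_i|\le1\}$. By (F1), except with probability $de^{-1/(16h')}$,

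$$\sum_{i\in\mathcal I}x_ix_i^{\mathrm T}\succeq I/4. \tag{A.1}$$

Condition on the magnitudes. If (A.1) fails, put $b(s)=0$. Otherwise let $b(s)$ minimize the modified objective in which $\rho(t)$ is replaced by $t^2/2$ for $i\in\mathcal I$. Write $\psi_i$ for the derivative of the $i$-th modified loss. The minimizer is unique and $b(-s)=-b(s)$, so it has mean zero.

Fix $s$, and put $\omega_i=e_i-x_i^{\mathrm T}b(s)$ and $\Delta_l=b(s^{(l)})-b(s)$. Subtracting the two estimating equations gives

$$\sum_ix_i\{\psi_i(\omega_i)-\psi_i(\omega_i-x_i^{\mathrm T}\Delta_l)\}=c_lx_l, \tag{A.2}$$

where

$$c_l=\psi_l(\omega_l-2e_l-x_l^{\mathrm T}\Delta_l)-\psi_l(\omega_l-x_l^{\mathrm T}\Delta_l).$$

We have $|c_l|\le2$ for $l\in\mathcal I$ and $|c_l|\le6$ otherwise. Take the inner product of (A.2) with $\Delta_l$. Monotonicity of the $\psi_i$ and (A.1) give $\|\Delta_l\|^2/4\le6\sqrt{h'}\|\Delta_l\|$, so $\|\Delta_l\|\le24\sqrt{h'}$.

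Next we bound the spectral norm of $\Delta=(\Delta_1,\dots,\Delta_N)$. The matrix $H=\sum\psi_i'(\omega_i)x_ix_i^{\mathrm T}\succeq I/4$ does not depend on $l$. Since $\psi_i'$ is 1-Lipschitz, Taylor's formula turns (A.2) into

$$H\Delta=(x_1,\dots,x_N)\{\mathrm{diag}(c_l)+R\},\qquad |R_{il}|\le(x_i^{\mathrm T}\Delta_l)^2/2.$$

The absolute column sums of $R$ are at most $\max_l\|\Delta_l\|^2/2\le288h'$. Its absolute row sums are at most $\max_i\|\Delta^{\mathrm T}x_i\|^2/2\le h'\|\Delta\|^2/2$. The Schur test gives $\|R\|\le12h'\|\Delta\|$. Therefore $\|\Delta\|\le4(6+12h'\|\Delta\|)$, and so $\|\Delta\|\le48$.

This holds for every $s$. Applying (F2) to $a^{\mathrm T}b(s)$ with $V=48^2\|a\|^2$ shows that $b(s)$ is sub-Gaussian, conditionally and hence unconditionally. In particular, $\max_i|x_i^{\mathrm T}b(s)|\le1$ except with probability $2Ne^{-c/h'}$. When this and (A.1) hold, $|\omega_i|\le2$ for all $i\in\mathcal I$. Then $b(s)$ also solves the original estimating equation, and $\hat b=b(s)$ by strict convexity. ∎

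**Lemma A.3.** *Assume (C1), and fix a density matrix $U$ with eigenbasis $v_1,\dots,v_q$. Let $I$ be a disjoint union of row sets $I^k$ such that $x_ix_i^{\mathrm T}\preceq h'G(I^k)$ for $i\in I^k$, where $h'\le1/96$. Put*

$$\widetilde\Theta=G(I)^+\sum_kG(I^k)\widetilde\Theta(U,I^k),\qquad z_i=(\Theta-\widetilde\Theta)^{\mathrm T}x_i .$$

*There are sub-Gaussian vectors $\zeta_1,\dots,\zeta_q$ such that, except with probability $5nqe^{-c/h'}$:*

*(a) $G(I)^{1/2}(\widetilde\Theta-\Theta)v_j=\zeta_j$ for all $j$;*

*(b) $|z_i|_U\le1$ for every row $i$, in $I$ or not, with $x_ix_i^{\mathrm T}\preceq h'G(I)$.*

*Proof.* For each $j$, the variables $v_j^{\mathrm T}e_i$ satisfy the noise assumptions of Lemma A.2, because $u_i\le1$. Whiten the rows of $I^k$ on their span. The lemma shows that $G(I^k)^{1/2}\{\widetilde\Theta(U,I^k)-\Theta\}v_j$ equals a sub-Gaussian vector $\zeta_{jk}$, except with probability $3|I^k|e^{-c/h'}$. These vectors are independent over $k$.

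Put $Q_k=\{G(I)^+\}^{1/2}G(I^k)^{1/2}$ and $\zeta_j=\sum_kQ_k\zeta_{jk}$. Since $\|\sum_kQ_kQ_k^{\mathrm T}\|\le1$, the vector $\zeta_j$ is sub-Gaussian, and (a) follows.

For a row as in (b), $v_j^{\mathrm T}z_i$ is the inner product of $\zeta_j$ with a fixed vector of norm at most $\sqrt{h'}$. All these products are at most $1/2$ in absolute value, except with probability $2nqe^{-c/h'}$. The eigenvalues of $U+I_q/q$ sum to 2, so $|z_i|_U^2\le1/2$. ∎

### A.3 The observation weights

The function $1/w_U$ is at least one and is 1-Lipschitz for the norm $|\cdot|_U$. Hence, whenever $|z|_U\le1$,

$$\tfrac12w_U(y)\le w_U(y+z)\le2w_U(y),\qquad |w_U(y+z)-w_U(y)|\le|z|_U\,w_U(y). \tag{A.3}$$

Directly from the definition, for $0\le u\le1$,

$$w_U(y)\|y\|\le\sqrt q,\qquad u\,w_U(uy)\le w_U(y)\le w_U(uy). \tag{A.4}$$

**Lemma A.4.** *Under (1.3), $\mathbb Ew_U(\varepsilon)\ge1/(2e)$ for every density matrix $U$.*

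*Proof.* Let $g\sim N(0,U+I_q/q)$ be independent of $\varepsilon$. Then $w_U(y)=\mathbb E\exp\{-(g^{\mathrm T}y)^2/2\}$. Given $g$, we have $|g^{\mathrm T}\varepsilon|\le\|g\|$ with probability at least $1/2$. Since $\mathbb E\|g\|^2=2$, Jensen's inequality gives

$$\mathbb Ew_U(\varepsilon)\ge\tfrac12\mathbb Ee^{-\|g\|^2/2}\ge1/(2e).\qquad∎$$

**Lemma A.5.** *Assume (C1) and (C2). Put $\gamma=q/(p\ell^3)$ and $\kappa=128(1+\gamma)$. Except with negligible probability, $S(\bar U)\preceq\kappa I$.*

*Proof.* *Step 1: comparing $\widehat S_t$ with $S(U_t)$.* The matrix $U_t$ is independent of the noise in $I_t\cup J_t$. Apply Lemma A.3 conditionally on $U_t$, with $h'=8Th\le40c_0/\ell$. Except with negligible probability, the residuals on $J_t$ are $\hat e_i=\varepsilon_i+z_i$ with $|z_i|_{U_t}\le1$.

Condition also on this pilot. By (A.3) and the symmetry of $\varepsilon$,

$$\mathbb E\{w_{U_t}(\hat e_i)^2\hat e_i\hat e_i^{\mathrm T}\}\succeq\tfrac14\mathbb E\{w_{U_t}(\varepsilon)^2(\varepsilon+z_i)(\varepsilon+z_i)^{\mathrm T}\}\succeq\tfrac14S(U_t).$$

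Let $M=\mathbb E\widehat S_t+\gamma I$, and apply (F1) to the matrices

$$|J_t|^{-1}M^{-1/2}\{w_{U_t}(\hat e_i)^2\hat e_i\hat e_i^{\mathrm T}+\gamma I\}M^{-1/2},\qquad i\in J_t.$$

Their expectations sum to the identity. By (C2) and (3.1), $|J_t|\ge p\ell^4/(10c_0)$. By (A.4), their norms are then at most $(q/\gamma+1)/|J_t|\le20c_0/\ell$. So, except with negligible probability, $\widehat S_t+\gamma I\succeq S(U_t)/8$ for all $t$. Consequently

$$S(U_t)\preceq A_t:=8(1+\gamma)(8I+\widehat S_t). \tag{A.5}$$

*Step 2: the multiplicative update.* We have $0\preceq F_t\preceq I$, so $e^{F_t}\preceq I+2F_t$. Also, $\mathrm{tr}(U_tF_t)\le\mathrm{tr}(U_t\widehat S_t)/8\le1/8$. The Golden–Thompson inequality gives

$$\mathrm{tr}\exp(F_1+\dots+F_t)\le\tfrac54\,\mathrm{tr}\exp(F_1+\dots+F_{t-1}).$$

Thus $\|\sum_tF_t\|\le\log q+T/4\le T/2$. Since $I-F_t=8(8I+\widehat S_t)^{-1}$, we obtain

$$T^{-1}\sum_tA_t^{-1}\succeq\kappa^{-1}I. \tag{A.6}$$

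*Step 3: passing to the average.* Let $\bar A=(T^{-1}\sum_tA_t^{-1})^{-1}$. Given $v\in\mathbb R^q$, the vectors $a_t=A_t^{-1}\bar Av$ have average $v$. The function $(a,b)\mapsto a^2/b$ is jointly convex for $b>0$, and $|\varepsilon|_U^2$ is affine in $U$. Hence

$$\frac{(v^{\mathrm T}\varepsilon)^2}{1+|\varepsilon|_{\bar U}^2}\le\frac1T\sum_t\frac{(a_t^{\mathrm T}\varepsilon)^2}{1+|\varepsilon|_{U_t}^2}.$$

Take the expectation over a fresh $\varepsilon$. By (A.5) and (A.6),

$$v^{\mathrm T}S(\bar U)v\le T^{-1}\sum_ta_t^{\mathrm T}A_ta_t=v^{\mathrm T}\bar Av\le\kappa\|v\|^2.\qquad∎$$

### A.4 Proof of Theorem 4.1

The fitted values used by the algorithm do not depend on how the column space of $DX$ is parametrized. We may therefore assume that $G=I_d$ with $1\le d\le p$, the case $d=0$ being trivial. Then $\|x_i\|^2\le h$, and the left side of (4.1) equals $\|\widehat\Theta-\Theta\|$.

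Condition on $\bar U$, on the event of Lemma A.5, and write $w=w_{\bar U}$. Apply Lemma A.3 to (3.6) with $h'=8h$. A covering argument for the $\zeta_j$ gives $\max_j\|\zeta_j\|^2\le C\{p+\log(q/\delta)\}$ with probability at least $1-\delta/4$. Recall that $G(I_0)\succeq I/8$ and that the eigenvalues of $\bar U+I_q/q$ sum to 2. Outside a further negligible event, it follows that

$$\max_i|z_i|_{\bar U}\le1,\qquad \sum_{i=1}^n|z_i|_{\bar U}^2\le C\{p+\log(q/\delta)\}. \tag{A.7}$$

Condition also on the pilot. All sums below run over $J_0$, whose noise vectors are still independent. We have $w_i=w(e_i+z_i)$ and

$$\widehat H(\widehat\Theta-\Theta)=\sum x_i\xi_i^{\mathrm T},\qquad \widehat H=\sum w_ix_ix_i^{\mathrm T},\qquad \xi_i=w_ie_i .$$

By (A.3), (A.4) and Lemma A.4, $\mathbb Ew_i\ge1/(4e)$. So (3.1) and (F1) give $\widehat H\succeq cI$ except with negligible probability. By (A.3), (A.4) and Lemma A.5,

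$$\|\xi_i\|^2\le4q,\qquad \mathbb E\xi_i\xi_i^{\mathrm T}\preceq4\,\mathbb E\{w(e_i)^2e_ie_i^{\mathrm T}\}\preceq4\kappa I. \tag{A.8}$$

*The mean.* Symmetry gives $\mathbb E\{w(e_i)e_i\}=0$. For a unit vector $v$, (A.3) and (A.8) then give

$$|v^{\mathrm T}\mathbb E\xi_i|\le|z_i|_{\bar U}\,\mathbb E\{w(e_i)|v^{\mathrm T}e_i|\}\le\sqrt\kappa\,|z_i|_{\bar U}.$$

By the Cauchy–Schwarz inequality and (A.7),

$$\Big\|\sum x_i\mathbb E\xi_i^{\mathrm T}\Big\|^2\le C\kappa\{p+\log(q/\delta)\}. \tag{A.9}$$

*The fluctuation.* Let $Z=\sum x_i(\xi_i-\mathbb E\xi_i)^{\mathrm T}$ and $\ell_0=\log(p+q+1)\le\ell$. By symmetrization, $\mathbb E\|Z\|\le C\,\mathbb E\|\sum g_ix_i\xi_i^{\mathrm T}\|$. We apply (F3) conditionally on the $\xi_i$. By (A.8) and (F1), its parameters satisfy

$$\Big\|\sum\|\xi_i\|^2x_ix_i^{\mathrm T}\Big\|\le4q,\qquad \mathbb E\Big\|\sum\|x_i\|^2\xi_i\xi_i^{\mathrm T}\Big\|\le C(\kappa p+hq\ell_0),$$

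$$\mathbb E\Big\|\sum x_ix_i^{\mathrm T}\otimes\xi_i\xi_i^{\mathrm T}\Big\|\le C(\kappa+hq\ell_0).$$

Hence $(\mathbb E\|Z\|)^2\le C\{q+\kappa(p+\ell_0^3)+hq\ell_0^4\}$. Now apply (F4) with $V=4\kappa$, $b=4\sqrt{hq}$ and $t=\log(4/\delta)$. With probability at least $1-\delta/4$,

$$\|Z\|^2\le C\big[q+\kappa\{p+\ell_0^3+\log(1/\delta)\}+hq\ell^4\big]. \tag{A.10}$$

Finally, $h\ell^4\le1$, $\gamma(p+\ell^3)\le2q$ and $\ell_0^3\le C(p+q)$. So (A.9) and (A.10) are both at most $C\{p+q+\log(1/\delta)\}$. Together with $\widehat H\succeq cI$, this proves (4.1). The failure probabilities sum to at most $\delta$. The count of downweighted rows is Lemma A.1. ∎

### A.5 Proofs of the remaining results

*Proof of Theorem 4.2.* The matrices $DX\widehat\Theta$ and $G^{1/2}\widehat\Theta$ have the same nonzero singular values and corresponding right singular vectors. By Weyl's inequality and (4.1), $|d_j(DX\widehat\Theta)-d_j(DX\Theta)|\le\lambda$ for all $j$. This gives both claims about $\hat r$. Truncation changes $DX\widehat\Theta$ by at most $\lambda$ in spectral norm. Thus $DX(\widehat\Theta_{\rm LR}-\Theta)$ has spectral norm at most $2\lambda$ and rank at most $2r$. ∎

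*Proof of Theorem 4.3.* The $n/2$ differenced observations follow (1.1) with a design $X'$ and with i.i.d. symmetric noise independent of $X'$. Theorems 4.1 and 4.2 apply conditionally on $X'$.

The sets $\{x:|a^{\mathrm T}x|\ge\nu\}$ have VC dimension $O(p)$. Hence, with probability at least $1-\delta$, every unit vector $a$ satisfies $|a^{\mathrm T}X_i'|\ge\nu$ for at least $\eta n/4$ rows. At most $4pn/(hm)\le\eta n/8$ rows are downweighted. Therefore $d_p(DX')^2\ge\nu^2\eta n/8$, and both claims follow. ∎

*Proof of Theorem 4.4.* The proof of Lemma A.3(a) uses the noise only through the variables $v_j^{\mathrm T}e_i$. It therefore applies to the standard basis with $h'=h$. Except with negligible probability, $G^{1/2}(\widehat\Theta-\Theta)=(\zeta_1,\dots,\zeta_q)$.

Each $\zeta_j$ is built from the $j$-th column of the noise, so these vectors are now independent. For unit $a$ and $v$, the variable $a^{\mathrm T}(\zeta_1,\dots,\zeta_q)v$ is thus sub-Gaussian. A union bound over $1/4$-nets of the two unit spheres, which contain at most $9^{p+q}$ pairs, gives (4.1). ∎

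*Proof of Proposition 4.5.* Suppose that we observe $N(\theta,I_k)$ with prior $\theta\sim N(0,3I_k)$. The posterior covariance is $3I_k/4$, and the median of $\chi_k^2$ is at least $k/3$. By Anderson's inequality, every estimator has squared error at least $k/4$ with probability at least $1/2$ for some $\theta$.

(i) The matrices supported on $r$ fixed rows, or on $r$ fixed columns, form a linear model of dimension $k=r\max(p,q)$ for the better of the two choices. Apply the preceding bound.

(ii) Take $\varepsilon=\zeta\mathbf 1$ with $\zeta\sim N(0,1)$, and $\Theta=\beta\mathbf 1^{\mathrm T}$. All columns of $Y$ coincide, so the data form one scalar Gaussian regression. Moreover,

$$\|X(\widehat\Theta-\Theta)\|_F^2\ge q\,\|X(\widehat\Theta\mathbf 1/q-\beta)\|^2.$$

Apply the preceding bound with $k=p$.

(iii) Let the first $p$ rows of $X$ form the identity and let the other rows vanish. Let only the first response be nonzero. Its noise equals $0$ with probability $1/2$ and each of $\pm K$ with probability $1/4$. Draw its $p$ coefficients independently and uniformly from $\{0,K\}$. Under either value of a coefficient, each of the observations $0$ and $K$ has probability at least $1/4$. So each coefficient is missed by at least $K/2$ with probability at least $1/4$. ∎

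## References

Arora S, Kale S (2016). A combinatorial, primal-dual approach to semidefinite programs. *J ACM*, 63.

Bandeira A S, Boedihardjo M T, van Handel R (2023). Matrix concentration inequalities and free probability. *Invent Math*, 234.

Boucheron S, Lugosi G, Massart P (2013). *Concentration Inequalities*. Oxford University Press.

Bunea F, She Y, Wegkamp M H (2011). Optimal selection of reduced rank estimators of high-dimensional matrices. *Ann Statist*, 39.

Chao S K, Härdle W K, Yuan M (2021). Factorisable multitask quantile regression. *Econometric Theory*, 37.

Chen H, d'Orsi T (2022). On the well-spread property and its relation to linear regression. *COLT*.

Chen K, Dong H, Chan K S (2013). Reduced rank regression via adaptive nuclear norm penalization. *Biometrika*, 100.

Chen X, Liu W, Mao X (2022). Robust reduced rank regression in a distributed setting. *Sci China Math*, 65.

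Cherapanamjeri Y, Tripuraneni N, Bartlett P L, Jordan M I (2022). Optimal mean estimation without a variance. *COLT*.

Cohen M B, Lee Y T, Musco C, Musco C, Peng R, Sidford A (2015). Uniform sampling for matrix approximation. *ITCS*.

Depersin J, Lecué G (2023). On the robustness to adversarial corruption and to heavy-tailed data of the Stahel–Donoho median of means. *Inf Inference*, 12.

Ding Y, Jiang Y, Li R, Xue L (2026). Optimal transport rank regression for robust multivariate-response regression. arXiv:2611.26467.

Dong Y, Hopkins S B, Li J (2019). Quantum entropy scoring for fast robust mean estimation and improved outlier detection. *NeurIPS*.

d'Orsi T, Novikov G, Steurer D (2021). Consistent regression when oblivious outliers overwhelm. *ICML*.

Gao C (2020). Robust regression via multivariate regression depth. *Bernoulli*, 26.

Hettmansperger T P, Randles R H (2002). A practical affine equivariant multivariate median. *Biometrika*, 89.

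Hu Z, Gu Y, Deng J (2026). Communication-efficient robust reduced-rank regression for distributed data. arXiv:2612.33796.

Huber P J (1973). Robust regression: asymptotics, conjectures and Monte Carlo. *Ann Statist*, 1.

Lei L, Bickel P J, El Karoui N (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probab Theory Related Fields*, 172.

Lin N, Xi R (2011). Aggregated estimating equation estimation. *Stat Interface*, 4.

Mammen E (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Ann Statist*, 17.

Massart P (2000). About the constants in Talagrand's concentration inequalities for empirical processes. *Ann Probab*, 28.

Maurey B (1974). Théorèmes de factorisation pour les opérateurs linéaires à valeurs dans les espaces $L^p$. *Astérisque*, 11.

Novikov G, Steurer D, Tiegel S (2023). Robust mean estimation without moments for symmetric distributions. *NeurIPS*.

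She Y, Chen K (2017). Robust reduced-rank regression. *Biometrika*, 104.

Tan K M, Sun Q, Witten D (2023). Sparse reduced rank Huber regression in high dimensions. *J Amer Statist Assoc*, 118.

Tropp J A (2015). An introduction to matrix concentration inequalities. *Found Trends Mach Learn*, 8.

Tyler D E (1987). A distribution-free M-estimator of multivariate scatter. *Ann Statist*, 15.
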